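# On the Orthogonality of Optimally Synchronized Linear Transformations

Claude

*Autonomous unpublished manuscript*

**Keywords:** transformation synchronization, least squares, spectral gap, polar decomposition, Clifford algebra.

**Abstract.** Orthogonal transformations measured between coordinate frames can be made transitively consistent by least squares in two ways: over the orthogonal matrices, or over all invertible matrices. This work asks when the two ways agree. For reciprocal measurements there is a threshold in the spectral gap $\lambda$ of the normalized graph Laplacian. If $\lambda\ge 1/2$, every stationary point of the problem over invertible matrices is orthogonal, in every dimension and for noise of any size, and a centered polar projection never increases the cost. The constant $1/2$ is best possible for stationary points in every dimension $d\ge2$. It is also best possible for global minimizers when $d\ge8$, by a construction on the 24-cell, but not when $d\le3$. For arc-transitive graphs, the conclusion about stationary points is equivalent to $\lambda\ge1/2$. On an arbitrary connected graph the two problems agree when the residuals are at most $\sqrt\lambda/3$, and they can disagree with residuals below $\sqrt\lambda$.

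## 1 Introduction

Transformations that are estimated one pair of coordinate systems at a time rarely compose correctly around loops. Synchronization replaces them by nearby transformations that do. When all the estimates are orthogonal, it is customary to look for orthogonal replacements only. However, a product of symmetric positive definite matrices can have a rotational part. Stretching the coordinate systems can therefore absorb some of the rotational error around a loop, and the best consistent fit to orthogonal data need not be orthogonal.

### 1.1 Problem

Let a matrix $G_{ij}\in\mathbb R^{d\times d}$ and a weight $a_{ij}>0$ be given for each edge of a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes. For $\mathbf G=\{G_i\}_{i\in\mathcal V}$, let

$$g(\mathbf G)=\frac12\sum_{(i,j)\in\mathcal E}a_{ij}\|G_{ij}-G_i^{-1}G_j\|_F^2 .$$

Thunberg, Bernard and Goncalves [1] consider the two problems

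$$\text{(P1)}\quad\min_{\mathbf G\in GL(d,\mathbb R)^n}g(\mathbf G),\qquad\qquad\text{(P2)}\quad\min_{\mathbf G\in O(d)^n}g(\mathbf G).$$

We ask on which graphs (P1) and (P2) have the same solutions whenever the $G_{ij}$ are orthogonal.

### 1.2 Background

Much is known about (P2). Spectral relaxations were studied by Singer [2] and Bandeira *et al.* [3], and they give the bound on the optimality gap in [1]. For rotations in dimension three, Eriksson *et al.* [4] proved that a stationary point with small residuals is a global minimizer. Their bound is of order $\lambda$ on regular graphs with a small gap, and they improve it to order $\sqrt\lambda$ on cycles.

Another line of work enlarges the constraint set of (P2) to a product of Stiefel manifolds, and gives conditions under which second-order stationary points are optimal. See McRae and Boumal [5] and, most recently, Ling [6]. The enlarged set is still compact, and the conditions restrict the noise.

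For non-compact groups, the emphasis has been on approximate solutions. Examples are the spectral methods in [1] and in the survey [7], the contraction onto a compact group in [8], and the recent linear initialization in [9]. We are not aware of earlier results that locate the stationary points or the global minimizers of (P1) for inconsistent matrix data.

The closest statement is in [1] itself, where the Gauss-Newton method for (P1) is said to bring no improvement for orthogonal matrices. The reason given is that $g$ coincides with a quadratic function on $O(d)^n$. This does not cover steps that leave $O(d)^n$, and we will see that the usefulness of such steps depends on the graph.

Some of our tools are borrowed. Taking logarithms at a barycenter in order to apply a Poincaré inequality is known from fixed point theorems for nonpositively curved spaces [10, 11]. The number $1/2$ also appears there and in Żuk's criterion for property (T) [12], as a condition on the links of a simplicial complex. We know of no implication between those theorems and ours. Representing unit vectors by anticommuting matrices is a device of Tsirelson [13].

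### 1.3 Methods and results

Suppose that the graph is symmetric and that $G_{ji}=G_{ij}^T\in O(d)$.

The main result, Theorem 6, concerns $\lambda\ge1/2$. After a common change of coordinates, shrinking the symmetric polar factors of the $G_i$ to the identity strictly decreases $g$. Hence (P1) and (P2) have the same stationary points, local minimizers and global minimizers. The data need not be close to consistent.

We then show that $1/2$ is the true threshold. Every arc-transitive graph with $\lambda<1/2$ has data with a non-orthogonal stationary point (Proposition 11). In each dimension $d\ge2$, such points occur with $\lambda$ arbitrarily close to $1/2$ (Theorem 13). For $d\ge8$, even the optimal values of the two problems differ on such graphs (Theorem 15). Some restriction on the dimension is needed in the last statement (Proposition 16).

For graphs with a small gap, Proposition 17 certifies global optimality for (P1) from residuals of order $\sqrt\lambda$. Proposition 18 shows that this order is correct in every dimension $d\ge2$.

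### 1.4 Outline

Section 2 contains the notation and three lemmas. Section 3 treats $\lambda\ge1/2$, Section 4 treats $\lambda<1/2$, and Section 5 treats small residuals.

## 2 Preliminaries

### 2.1 Graphs

Except in Remark 9, graphs are connected, have at least two nodes and no self-loops, and are symmetric. The last condition means that $(i,j)\in\mathcal E$ implies $(j,i)\in\mathcal E$ and $a_{ji}=a_{ij}$. We put $a_{ij}=0$ outside $\mathcal E$ and $w_i=\sum_ja_{ij}$.

**Definition 1** *(spectral gap)*. The spectral gap $\lambda\in(0,2]$ is the second smallest eigenvalue of $I-[a_{ij}/w_i]$.

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|_2$ is the spectral norm. For collections indexed by the edges, let

$$\langle X,Y\rangle_{\mathcal E}=\sum_{(i,j)\in\mathcal E}a_{ij}\langle X_{ij},Y_{ij}\rangle ,$$

with norm $\|\cdot\|_{\mathcal E}$. A collection is often denoted by its $(i,j)$ member. For example, $\|X_i\|_{\mathcal E}^2=\|X_j\|_{\mathcal E}^2=\sum_iw_i\|X_i\|_F^2$. With $\bar X=\sum_iw_iX_i/\sum_iw_i$, the variational description of $\lambda$ gives the Poincaré inequality

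$$\|X_j-X_i\|_{\mathcal E}^2\ge2\lambda\,\|X_i-\bar X\|_{\mathcal E}^2. \tag{1}$$

### 2.2 Transformations

We call $\{G_{ij}\}$ the data and $\mathbf G\in GL(d,\mathbb R)^n$ a point. The point with all $G_i=I$ is $\mathbf I$. The cost depends only on the matrices $M_{ij}=G_i^{-1}G_j$, so we identify $\{G_i\}$ with $\{QG_i\}$ for every invertible $Q$.

Problem (P1) has a minimizer. Indeed, a bound on $g$ bounds $M_{ij}$ and $M_{ij}^{-1}=M_{ji}$ on all edges, so the sublevel sets are compact once $G_1=I$ is fixed.

**Definition 2** *(reciprocal data, orthogonal point)*. The data are reciprocal if $G_{ji}=G_{ij}^T$ for all edges. A point is orthogonal if $M_{ij}\in O(d)$ for all edges. Equivalently, it is identified with a point of $O(d)^n$.

Define

$$C_{ij}=\tfrac12(M_{ij}+M_{ij}^{-T}),\qquad D_{ij}=\tfrac12(M_{ij}-M_{ij}^{-T}).$$

A point is orthogonal if and only if $D=0$. Expanding the products gives

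$$C_{ij}C_{ij}^T-D_{ij}D_{ij}^T=I. \tag{2}$$

**Lemma 3.** *Let $B_{ij}=\frac12(G_{ij}+G_{ji}^T)$ and $N_{ij}=\frac12(G_{ij}-G_{ji}^T)$. Then*

$$g=\tfrac12\|B-C\|_{\mathcal E}^2+\tfrac12\|N-D\|_{\mathcal E}^2=\mathrm{const}+\|D\|_{\mathcal E}^2-\langle B,C\rangle_{\mathcal E}-\langle N,D\rangle_{\mathcal E}. \tag{3}$$

*Proof:* The map that sends $\{X_{ij}\}$ to $\{X_{ji}^T\}$ is an isometric involution. It fixes $B$ and $C$, and it changes the sign of $N$ and $D$. This gives the first equality. The second follows by taking the trace in (2). ∎

For reciprocal data, $B_{ij}=G_{ij}$ and $N=0$.

**Lemma 4.** *Every point has a representative of the form*

$$G_i=e^{S_i}R_i,\qquad S_i=S_i^T,\qquad R_i\in O(d),\qquad \bar S=0, \tag{4}$$

*that depends continuously on the point, and equals it for points of $O(d)^n$.*

*Proof:* Given positive definite matrices $P_i$ and positive weights $w_i$, the equation $\sum_iw_i\log(X^{-1/2}P_iX^{-1/2})=0$ has a unique positive definite solution $X$. It is called the Karcher mean, and it is continuous in the $P_i$ [14, 15]. Take $P_i=G_iG_i^T$, and let $e^{S_i}R_i$ be the polar decomposition of $X^{-1/2}G_i$. ∎

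We call (4) the centered form. The point is orthogonal if and only if all $S_i$ are equal, that is, all are zero.

### 2.3 The measure of a point

The following is a finite-dimensional double operator integral, see [16]. Fix a point in centered form. For an edge $(i,j)$, take spectral decompositions $S_i=\sum_px_pu_pu_p^T$ and $S_j=\sum_qy_qv_qv_q^T$. For a function $\varphi$ of a real variable $z$, put

$$[\varphi]_{ij}=\sum_{p,q}\varphi(y_q-x_p)\,(u_p^Tv_q)\,u_pv_q^T .$$

Let $\mu_{ij}$ be the measure with masses $(u_p^Tv_q)^2$ at the points $y_q-x_p$. Its total mass is $d$. Let $\mu=\sum a_{ij}\mu_{ij}$ and $\|\varphi\|_\mu^2=\int\varphi^2\,d\mu$.

**Lemma 5.** *It holds that $\|[\varphi]_{ij}\|_F^2=\int\varphi^2d\mu_{ij}$, and*

$$[e^{tz}]_{ij}=e^{-tS_i}e^{tS_j},\qquad[z\varphi]_{ij}=[\varphi]_{ij}S_j-S_i[\varphi]_{ij},\qquad[z]_{ij}=S_j-S_i. \tag{5}$$

*If $\|Y_{ij}\|_2\le\beta$ for all edges and $\gamma=\beta/\sqrt{2\lambda}$, then*

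$$|\langle Y,[z\varphi]\rangle_{\mathcal E}|\le2\gamma\,\|\varphi\|_\mu\|z\|_\mu, \tag{6}$$

$$|\langle Y,[\cosh z-1]\rangle_{\mathcal E}|\le\gamma\,\|\sinh z\|_\mu^2. \tag{7}$$

*Proof:* The matrices $u_pv_q^T$ are orthonormal, which gives the norm. The identities (5) follow by multiplying by $u_p^T$ from the left and by $v_q$ from the right. By (5),

$$\langle Y_{ij},[z\varphi]_{ij}\rangle=\langle Y_{ij}S_j-S_iY_{ij},[\varphi]_{ij}\rangle .$$

So the left-hand side of (6) is at most $2\beta\|S_i\|_{\mathcal E}\|\varphi\|_\mu$. Since $\bar S=0$, inequality (1) gives $\sqrt{2\lambda}\,\|S_i\|_{\mathcal E}\le\|z\|_\mu$, and (6) follows.

For (7), take $\varphi=(\cosh z-1)/z=\sinh z\cdot\tanh(z/2)/z$. Then $|\varphi|\le\frac12|\sinh z|$ and $|z|\le|\sinh z|$. ∎

By (5), the point $\mathbf G(t)=\{e^{tS_i}R_i\}$ has

$$C_{ij}=R_i^T[\cosh tz]_{ij}R_j,\qquad D_{ij}=R_i^T[\sinh tz]_{ij}R_j. \tag{8}$$

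## 3 Graphs with spectral gap at least 1/2

### 3.1 A projection method

The following method turns any point into an orthogonal one. It differs from the usual blockwise projection, as used in [1], only by its first step.

#### Algorithm 1

1. Bring the point $\mathbf G$ to the centered form (4).
2. Return $\mathbf R=\{R_i\}$.

**Theorem 6.** *Let the data be reciprocal with $\|G_{ij}\|_2\le\beta$, and suppose that $\gamma=\beta/\sqrt{2\lambda}\le1$. In particular, this covers all reciprocal data in $O(d)$ when $\lambda\ge1/2$.*

1. *For every point, the output of Algorithm 1 satisfies*
$$g(\mathbf G)-g(\mathbf R)\ge\sum_{(i,j)\in\mathcal E}a_{ij}\Big((1-\gamma)\|S_j-S_i\|_F^2+\frac1{4d}\|S_j-S_i\|_F^4\Big).$$
2. *Every stationary point of (P1) is orthogonal.*
3. *(P1) and (P2) have the same stationary points, the same local minimizers and the same global minimizers.*

*Proof:* **(1)** Let $Y_{ij}=R_iG_{ij}R_j^T$ and $\phi(t)=g(\mathbf G(t))$. By (3) and (8),

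$$\phi(t)=\mathrm{const}+\|\sinh tz\|_\mu^2-\langle Y,[\cosh tz]\rangle_{\mathcal E},$$

so that

$$\phi'(t)=\int z\sinh(2tz)\,d\mu-\langle Y,[z\sinh tz]\rangle_{\mathcal E}. \tag{9}$$

For $t>0$, inequality (6) gives

$$t\,\langle Y,[z\sinh tz]\rangle_{\mathcal E}\le2\gamma\|\sinh tz\|_\mu\|tz\|_\mu\le\gamma\big(\|\sinh tz\|_\mu^2+\|tz\|_\mu^2\big).$$

Define

$$h(x)=x\sinh2x-\sinh^2x-x^2=\sum_{k\ge2}\frac{(2k-1)2^{2k-1}}{(2k)!}x^{2k}\ \ge\ x^4. \tag{10}$$

With $x=tz$ we obtain $t\phi'(t)\ge\int\big(h(x)+(1-\gamma)(\sinh^2x+x^2)\big)d\mu$. Hence

$$\phi'(t)\ge2(1-\gamma)\,t\int z^2d\mu+t^3\int z^4d\mu. \tag{11}$$

Now integrate over $[0,1]$. We have $\int z^2d\mu_{ij}=\|S_j-S_i\|_F^2$, and the Cauchy-Schwarz inequality gives $\int z^4d\mu_{ij}\ge\|S_j-S_i\|_F^4/d$.

**(2)** At a stationary point, $\phi'(1)=0$. By (11), $S_i=S_j$ on all edges.

**(3)** By part 2, a stationary point of (P1) is feasible, and hence stationary, for (P2). Conversely, for $\mathbf R\in O(d)^n$ and arbitrary symmetric $S_i$, formula (3) shows that $g(\{e^{tS_i}R_i\})$ is even in $t$. These directions span the normal space of $O(d)^n$. So a stationary point of (P2) is stationary for (P1).

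A local or global minimizer of (P1) is orthogonal, so it is a minimizer of the same kind for (P2). Conversely, a global minimizer of (P2) is one of (P1) by part 1. The same holds for local minimizers, since Algorithm 1 is continuous and fixes $O(d)^n$. ∎

Thus, for reciprocal orthogonal data and $\lambda\ge1/2$, every lower bound and every optimality certificate for (P2) is also one for (P1). This includes those in [1] and [4].

**Remark 7.** With unit weights, $\lambda\ge1/2$ holds for all complete and complete bipartite graphs. It also allows sparse graphs. By Friedman's theorem [17], for fixed $k\ge3$ and $\epsilon>0$, a random $k$-regular graph has $\lambda\ge1-2\sqrt{k-1}/k-\epsilon$ with probability tending to one. This suffices for $k\ge15$.

For $d=1$ and $G_{ij}=\pm1$, no gap is needed. Each edge then contributes $\sinh^2tz\pm\cosh tz$ to $\phi$, and this has a positive derivative for $t>0$ and $z\ne0$.

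### 3.2 Further results

If the two directions of an edge are measured independently, the data are not reciprocal. The departure from orthogonality is then controlled by the asymmetry $N$ alone, however inconsistent the data are around longer loops.

**Proposition 8.** *For arbitrary data, suppose that $\|B_{ij}\|_2\le\beta$ and $\gamma=\beta/\sqrt{2\lambda}<1$. Then every global minimizer of (P1) satisfies $\|D\|_{\mathcal E}\le\|N\|_{\mathcal E}/(1-\gamma)$, and*

$$0\le\min\text{(P2)}-\min\text{(P1)}\le\frac{\|N\|_{\mathcal E}^2}{4(1-\gamma)}.$$

*Proof:* Let $\delta=\|D\|_{\mathcal E}=\|\sinh z\|_\mu$. By (3), (7) and (8),

$$g(\mathbf G)-g(\mathbf R)\ge(1-\gamma)\delta^2-\|N\|_{\mathcal E}\,\delta .$$

At a minimizer the left-hand side is nonpositive, which bounds $\delta$. Minimizing the right-hand side over $\delta$ gives the second claim. ∎

**Remark 9.** Symmetry and reciprocity cannot be dropped from Theorem 6. Take any directed graph, orthogonal data and an orthogonal point, and let $r_{ij}=\|G_{ij}-M_{ij}\|_F^2$. The derivative of $g$ along $G_i\mapsto e^tG_i$ is $\frac12\sum_j(a_{ji}r_{ji}-a_{ij}r_{ij})$. So stationarity for (P1) requires $a_{ij}r_{ij}$ to be a circulation. On a graph without directed cycles, this forces $r=0$. It also fails for the symmetric graph on two nodes with $G_{12}=1$ and $G_{21}=-1$.

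## 4 Graphs with spectral gap below 1/2

### 4.1 Data from anticommuting matrices

In Sections 4.1–4.3 all weights equal one.

For $m\ge2$ and $d=2^{m-1}$, there are symmetric $d\times d$ matrices $\Gamma_1,\dots,\Gamma_m$ that anticommute and have square $I$. To construct them, start with the $1\times1$ matrix $1$. At each step, replace every $\Gamma$ by $\Gamma\otimes\operatorname{diag}(1,-1)$ and adjoin $I\otimes\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. All the resulting matrices have trace zero.

Attach a unit vector $u_i\in\mathbb R^m$ to each node, and let

$$S_i=\sum_a(u_i)_a\Gamma_a,\qquad\rho_{ij}=u_i^Tu_j,\qquad G_{ij}=S_jS_i. \tag{12}$$

Then $S_i^2=I$ and $S_iS_j+S_jS_i=2\rho_{ij}I$. The data are reciprocal, and they lie in $SO(d)$ because the unit sphere is connected. The order of the factors matters, since the data $S_iS_j$ would be consistent.

Consider the point $G_i=e^{t_iS_i}=c_iI+s_iS_i$, where $c_i=\cosh t_i$ and $s_i=\sinh t_i$. It has

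$$C_{ij}=c_ic_jI-s_is_jS_iS_j,\qquad D_{ij}=c_is_jS_j-s_ic_jS_i. \tag{13}$$

Suppose that all $t_i=t$, and put $x=\sinh^2t$. Since $\operatorname{tr}(S_iS_j)=d\rho_{ij}$ and $\operatorname{tr}((S_iS_j)^2)=d(2\rho_{ij}^2-1)$,

$$\|D_{ij}\|_F^2=2d(1-\rho_{ij})x(1+x),\qquad\langle G_{ij},C_{ij}-I\rangle=d\,x(1-\rho_{ij})(1+2\rho_{ij}).$$

By (3),

$$g(\{e^{tS_i}\})-g(\mathbf I)=d\,x\sum_{(i,j)\in\mathcal E}(1-\rho_{ij})(2x+1-2\rho_{ij}). \tag{14}$$

Thus a small stretch lowers the cost of an edge exactly when $1/2<\rho_{ij}<1$.

**Lemma 10.** *Suppose that $1/2\le\rho_{ij}<1$ on all edges, and that $\rho_{ij}>1/2$ on some edge. Suppose also that the nodes are partitioned into classes such that, for each ordered pair of classes $(\mathcal A,\mathcal B)$,*

1. *$\rho_{ij}$ is constant on the edges from $\mathcal A$ to $\mathcal B$;*
2. *all $i\in\mathcal A$ have the same number of neighbors in $\mathcal B$, and the vectors of these neighbors sum to a multiple of $u_i$.*

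*Then (P1) with the data (12) has a non-orthogonal stationary point.*

*Proof:* Restrict $g$ to the points $G_i=e^{t_iS_i}$ with $t_i=t_{\mathcal A}$ on each class $\mathcal A$. By (3), $g\ge\frac12\|D\|_{\mathcal E}^2$, and by (13), $\|D_{ij}\|_F^2\ge d(1-\rho_{ij})s_i^2$. So the restriction attains its minimum. By (14) the minimum is not at $t=0$, and therefore $D\ne0$ there.

It remains to show that this point is stationary in all directions. The derivative of $g$ along $G_i\mapsto G_i(I+\epsilon E)$ is $\langle\Lambda_i,E\rangle$, where

$$\Lambda_i=\sum_{j:(i,j)\in\mathcal E}\Big((G_{ij}-M_{ij})M_{ij}^T-M_{ji}^T(G_{ji}-M_{ji})\Big). \tag{15}$$

Each term is a linear combination of $I$, $S_i$, $S_j$ and $S_iS_j$, with coefficients that depend only on the classes of $i$ and $j$. The multiple in condition 2 is the number of neighbors times $\rho_{ij}$, so it also depends only on the classes. Hence $\Lambda_i=\sigma_{\mathcal A}I+\tau_{\mathcal A}S_i$ for $i\in\mathcal A$.

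The trace of a term in (15) is $2\langle G_{ij}-2C_{ij},D_{ij}\rangle$. By (13), this is the trace of a linear combination of $S_i$ and $S_j$, which is zero. So $\sigma_{\mathcal A}=0$. Finally, $0=\partial g/\partial t_{\mathcal A}=d\,|\mathcal A|\,\tau_{\mathcal A}$. ∎

### 4.2 Stationary points

A graph is arc-transitive if its automorphisms act transitively on the ordered pairs in $\mathcal E$. For these graphs the condition in Theorem 6 is exact.

**Proposition 11.** *Let $\mathcal G$ be arc-transitive. All stationary points of (P1) are orthogonal, for every $d$ and all reciprocal data in $O(d)$, if and only if $\lambda\ge1/2$.*

*Proof:* **If:** This is Theorem 6.

**Only if:** Let $\lambda<1/2$. The graph is regular, say of degree $k$. Let $\Pi$ be the orthogonal projection onto the eigenspace of $\lambda$. It commutes with the automorphisms, so it is constant on the diagonal and constant on $\mathcal E$.

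The unit vectors $u_i=\Pi e_i/\|\Pi e_i\|$ therefore have a constant inner product $\rho$ on edges. The vectors of the neighbors of $i$ sum to $k(1-\lambda)u_i$. Hence $\rho=1-\lambda\in(1/2,1)$, and Lemma 10 applies with a single class. ∎

For example, the cycle of length $n$ has this property exactly when $n\le6$, and the $k$-cube has it exactly when $k\le4$.

To approach the threshold in a fixed dimension, we use two sets $\mathcal U$ of unit vectors. In both, two vectors are adjacent when their inner product is $1/2$. We write $k$ for the degree and $P$ for the adjacency matrix divided by $k$.

The first set is the regular hexagon in $\mathbb R^2$, with $k=2$.

The second is the 24-cell in $\mathbb R^4$. It is the union of three frames, each consisting of an orthonormal basis and its negative. One frame is $\{\pm e_a\}$. The other two consist of the vectors $\frac12(\pm1,\pm1,\pm1,\pm1)$ with an even, respectively odd, number of minus signs. Vectors from different frames have inner product $\pm1/2$, so $k=8$.

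On the 24-cell, let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto the constant and the linear functions. Let $\Pi_2$ project onto the functions that have mean zero and are constant on each frame. Then

$$P=\Pi_0-\tfrac12\Pi_2\ \text{ on even functions},\qquad P=\tfrac34\Pi_1-\tfrac14I\ \text{ on odd functions}. \tag{16}$$

Indeed, for even $f$, the value $Pf(u)$ is the mean of $f$ over the two frames that do not contain $u$. For odd $f$, the identity $\sum_vvv^T=6I$ gives $6\Pi_1f(u)=\sum_v(u^Tv)f(v)=2f(u)+8Pf(u)$.

For both sets, the eigenvalue $1$ of $P$ is simple, all other eigenvalues are at most $1/2$, and the neighbors of $u$ sum to $ku/2$.

For $q\ge1$, define the graph $\mathcal G_q(\mathcal U)$ as follows. Take $q$ copies of each $u\in\mathcal U$, all carrying the vector $u$. For each adjacent pair $\{u,v\}$, join every copy of $u$ to every copy of $v$. For each such pair, add also one middle node carrying the vector $(u+v)/\sqrt3$, and join it to all copies of $u$ and $v$. Then $\rho_{ij}=1/2$ on edges between copies, and $\rho_{ij}=\sqrt3/2$ on edges at middle nodes.

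**Lemma 12.** *The graph $\mathcal G_q(\mathcal U)$ has $\lambda\ge\frac12-\frac1{q+1}$.*

*Proof:* Let $f$ be an eigenvector of $[a_{ij}/w_i]$ with eigenvalue $\xi\in[1/2,1)$. Copies of $u$ have the same neighbors, so $f$ has a common value $f_0(u)$ on them. Its value at the middle node of $\{u,v\}$ is $(f_0(u)+f_0(v))/(2\xi)$. Thus $f_0\ne0$, and the equations at the copies read

$$(q+1)\xi f_0=qPf_0+\frac{f_0+Pf_0}{2\xi}.$$

So $f_0$ is an eigenvector of $P$, and its eigenvalue $p$ satisfies $(q+1)\xi=qp+(1+p)/(2\xi)$. The value $p=1$ is incompatible with $\xi<1$. Hence $p\le1/2$, and $(q+1)\xi\le(q+3)/2$. ∎

**Theorem 13.** *For every $d\ge2$ and $\epsilon>0$, there are a graph with unit weights and $\lambda>1/2-\epsilon$, and reciprocal data in $SO(d)$, such that (P1) has a non-orthogonal stationary point.*

*Proof:* Take $\mathcal G_q(\mathcal U)$ for the hexagon, with $q$ large. Lemma 10 applies with two classes, the copies and the middle nodes. This proves the case $d=2$. For larger $d$, append an identity block to the data and to the point. The matrices (15) remain zero. ∎

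### 4.3 Global minimizers

For the hexagon, the data between copies are in fact consistent, so $\mathbf I$ is far from optimal for (P2). To separate the optimal values, we need data for which $\mathbf I$ is optimal although most residual angles equal $\pi/3$. The 24-cell provides such data. Here $m=4$, and we write $S_u$ for the $8\times8$ matrix attached to $u$.

**Lemma 14.** *For every function $f$ from the 24-cell to $\mathbb R^8$,*

$$\frac18\sum_{(u,v):\,u^Tv=1/2}f(u)^TS_vS_uf(v)\le\frac12\sum_u\|f(u)\|^2 .$$

*Proof:* Let $(Uf)(u)=S_uf(u)$. This is a symmetric involution that exchanges even and odd functions. Since $S_vS_u=I-S_uS_v$ for adjacent vectors, the left-hand side equals

$$\langle f,Pf\rangle-\langle Uf,PUf\rangle. \tag{17}$$

The operator $P-UPU$ preserves parity. We may therefore assume that $f$ is even or odd, and that $\|f\|=1$.

**Even $f$:** The operator $U$ maps the constants isometrically into the linear functions, so $\|\Pi_1Uf\|\ge\|\Pi_0f\|$. By (16), expression (17) is at most

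$$\|\Pi_0f\|^2-\tfrac34\|\Pi_0f\|^2+\tfrac14\le\tfrac12 .$$

**Odd $f$:** The operator $U$ maps linear functions to quadratic forms. A quadratic form has the same mean on every frame, so $\Pi_2U\Pi_1=0$. Hence $\|\Pi_2Uf\|^2\le1-\|\Pi_1f\|^2$. By (16), expression (17) is at most

$$\tfrac34\|\Pi_1f\|^2-\tfrac14+\tfrac12\big(1-\|\Pi_1f\|^2\big)\le\tfrac12 .\qquad∎$$

**Theorem 15.** *For every $d\ge8$ and $\epsilon>0$, there are a graph with unit weights and $\lambda>1/2-\epsilon$, and reciprocal data in $SO(d)$, such that $\min\text{(P1)}<\min\text{(P2)}$. In particular, no global minimizer of (P1) is orthogonal.*

*Proof:* Take $\mathcal G_q(\mathcal U)$ for the 24-cell, with $q$ large. Use the data (12) with an identity block of size $d-8$ appended. By (14), $\min\text{(P1)}<g(\mathbf I)$. We show that $\mathbf I$ solves (P2).

Problem (P2) amounts to maximizing $\sum\langle G_{ij},R_i^TR_j\rangle$. The contribution of the last $d-8$ columns of the $R_i$ is maximal at $\mathbf I$. Let $X_i$ consist of the first eight columns of $R_i$, so that $\|X_i\|_F^2=8$. These columns contribute

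$$b_{ij}=b_{ji}=\langle X_iS_jS_i,X_j\rangle ,$$

and $b_{ij}=8\rho_{ij}$ at $\mathbf I$. It therefore suffices to show that the mean of $b_{ij}$ is at most $4$ over the edges between copies, and at most $4\sqrt3$ over the edges at middle nodes.

Select one copy of each $u\in\mathcal U$, and apply Lemma 14 to each row of the selected matrices $X_i$. The sum of $b_{ij}$ over the $192$ ordered edges between selected copies is at most $4\cdot24\cdot8$. So their mean is at most $4$. Averaging over all selections proves the first bound.

Now let $i,j$ be adjacent copies with middle node $l$. Then $S_lS_i=S_jS_l=(I+S_jS_i)/\sqrt3$. Since $(S_jS_i)^2=S_jS_i-I$, it follows that $(S_lS_i)(S_jS_l)=S_jS_i$. Hence

$$b_{il}+b_{jl}=\langle X_iS_lS_i+X_jS_lS_j,X_l\rangle\le\sqrt8\,\sqrt{16+2b_{ij}} .$$

Average over all adjacent copies $i,j$. Every edge at a middle node occurs equally often. By concavity and the first bound, the mean of $b_{il}+b_{jl}$ is at most $\sqrt{8\cdot24}=8\sqrt3$. This proves the second bound. ∎

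### 4.4 Dimension at most three

In low dimensions, near equality in the proof of Theorem 6 forces the data to resemble those of the hexagon. The threshold for global minimizers is then strictly smaller than the threshold for stationary points.

**Proposition 16.** *There is $\lambda_0<1/2$ such that, for $d\le3$, $\lambda\ge\lambda_0$ and reciprocal data in $O(d)$, every global minimizer of (P1) is orthogonal.*

*Proof:* Suppose not. By Theorem 6, there is a sequence of instances with a fixed $d\le3$, with $\lambda\to1/2$, and with non-orthogonal minimizers $\mathbf G$ in centered form. Scale the weights so that they sum to one. Replacing $G_{ij}$ by $R_iG_{ij}R_j^T$, we may assume that $G_i=e^{S_i}$. Put $s=\|S_i\|_{\mathcal E}>0$.

By (5) and (9), stationarity gives $\int z\sinh2z\,d\mu=\langle G_{ij}S_j-S_iG_{ij},D_{ij}\rangle_{\mathcal E}$. Completing squares and using (1), we get

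$$\int h\,d\mu+\tfrac12\|G_{ij}S_j-D_{ij}\|_{\mathcal E}^2+\tfrac12\|S_iG_{ij}+D_{ij}\|_{\mathcal E}^2=s^2-\|z\|_\mu^2\le(1-2\lambda)s^2=o(s^2).$$

By (10), $h(z)\ge\sinh^2z-z^2\ge(\sinh z-z)^2$. So the four collections

$$D_{ij},\qquad S_j-S_i,\qquad G_{ij}S_j,\qquad-S_iG_{ij} \tag{18}$$

are within $o(s)$ of each other. Moreover, $(2\lambda s^2)^2\le\|z\|_\mu^4\le d\int z^4d\mu=o(s^2)$, so $s\to0$. By (8), $\|C-I\|_{\mathcal E}\le\|D\|_{\mathcal E}\to0$. Hence

$$g(\mathbf G)-g(\mathbf I)\to0. \tag{19}$$

The map $A\mapsto|A|=(A^TA)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm [18]. Apply it to the second and third collections in (18), and to the transpose of the fourth. This gives $\||S_j|-|S_i|\|_{\mathcal E}=o(s)$. By (1), along a subsequence, $\||S_i|/s-\Sigma\|_{\mathcal E}\to0$ for a fixed positive semidefinite $\Sigma$ with $\|\Sigma\|_F=1$.

Draw an edge with probability $a_{ij}$. The triples $(S_i/s,S_j/s,G_{ij})$ have bounded second moments, so a subsequence converges in distribution to some $(X,Y,Q)$. Almost surely,

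$$|X|=|Y|=\Sigma,\qquad QY=Y-X,\qquad Q\in O(d).$$

On an eigenspace of $\Sigma$ with eigenvalue $\sigma>0$, we have $X=\sigma T$ and $Y=\sigma T'$ for symmetric involutions $T,T'$, and $Q=I-TT'$. As $Q$ is an isometry, all eigenvalues of the orthogonal matrix $TT'$ are $e^{\pm\mathrm i\pi/3}$. So the eigenspace has even dimension. Since $d\le3$, the range of $\Sigma$ is a single such plane. On it, $T$ and $T'$ are reflections and $Q=T'T$.

Fix a reflection $\Gamma$ of this plane. Let $R(X)$ equal $\Gamma T\Gamma$ on the plane and the identity on its complement. On the plane, $R(X)^TR(Y)=\Gamma TT'\Gamma=T'T=Q$. Therefore

$$\|Q-R(X)^TR(Y)\|_F^2=\|Q-I\|_F^2-2 .$$

The map $R$ is defined on the compact set of matrices $\sigma T$, with $T$ a reflection of the plane extended by zero. Extend $R$ to all symmetric matrices by a measurable choice of a nearest point in this set. The extension is continuous at every point of the set. Convergence in distribution now gives $g(\{R(S_i/s)\})-g(\mathbf I)\to-1$. Together with (19), this contradicts the minimality of $\mathbf G$. ∎

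## 5 Small residuals

### 5.1 A certificate for (P1)

When the gap is small, the two problems still agree if the data can be fitted well enough.

**Proposition 17.** *Let the data be reciprocal and orthogonal. Let $\mathbf R^*$ be a stationary point of (P2) with $\|G_{ij}-R_i^{*T}R_j^*\|_2\le\eta$ on all edges. Then every point satisfies*

$$g(\mathbf G)-g(\mathbf R^*)\ge\frac12\Big(1-\frac{\eta^2}2-\frac{3\eta}{\sqrt{2\lambda}}\Big)\|M_{ij}-R_i^{*T}R_j^*\|_{\mathcal E}^2 .$$

*In particular, if $\eta\le\sqrt\lambda/3$, then $\mathbf R^*$ is the unique global minimizer of (P1).*

*Proof:* Replacing $G_{ij}$ by $R_i^*G_{ij}R_j^{*T}$ and $G_i$ by $G_iR_i^{*T}$, we may assume that $\mathbf R^*=\mathbf I$. Write $G_{ij}=I-E_{ij}+J_{ij}$, with $E_{ij}$ symmetric and $J_{ij}=-J_{ji}$ skew-symmetric. Then $\|J_{ij}\|_2\le\eta$, and $E_{ij}=\frac12(G_{ij}-I)^T(G_{ij}-I)$ lies between $0$ and $\frac12\eta^2I$. Stationarity for (P2) means that

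$$\sum_ja_{ij}J_{ij}=0\quad\text{for all }i. \tag{20}$$

Take $\mathbf G$ in centered form. Put $K_{ij}=C_{ij}-I$, $\kappa=\|K\|_{\mathcal E}$ and $\delta=\|D\|_{\mathcal E}$. As in Lemma 3, $\|M_{ij}-I\|_{\mathcal E}^2=\kappa^2+\delta^2$. By (2), $K_{ij}+K_{ij}^T=D_{ij}D_{ij}^T-K_{ij}K_{ij}^T$. Inserting this into (3) gives

$$g(\mathbf G)-g(\mathbf I)\ge\tfrac12\delta^2+\tfrac12\big(1-\tfrac12\eta^2\big)\kappa^2-\langle J,K\rangle_{\mathcal E}. \tag{21}$$

Let $F=[\cosh z-1]$, so that $\|F\|_{\mathcal E}\le\delta$. By (8), $R_iK_{ij}=R_j-R_i+F_{ij}R_j$. Hence (1) gives $\|R_i-\bar R\|_{\mathcal E}\le(\kappa+\delta)/\sqrt{2\lambda}$. Furthermore,

$$K_{ij}=(R_i-\bar R)^TR_iK_{ij}+\bar R^T(R_j-R_i)+\bar R^TF_{ij}R_j .$$

Pair this identity with $J$. The first term contributes at most $\eta\kappa(\kappa+\delta)/\sqrt{2\lambda}$. The second contributes zero by (20). The third contributes at most $\eta\delta^2/\sqrt{2\lambda}$, by (7) and $\|\bar R\|_2\le1$. Since $\kappa^2+\kappa\delta+\delta^2\le\frac32(\kappa^2+\delta^2)$, the inequality follows from (21). The last claim uses $\lambda\le2$. ∎

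### 5.2 The order of the bound

The next example shows that $\sqrt\lambda/3$ cannot be replaced by $\sqrt\lambda$. It also shows that stretching can pay off for rotations in the plane or in space with arbitrarily small noise.

**Proposition 18.** *For every $d\ge2$, there are graphs with unit weights and arbitrarily small $\lambda$, and reciprocal data in $SO(d)$, such that $\mathbf I$ is a global minimizer of (P2), $\|G_{ij}-I\|_2<\sqrt\lambda$ on all edges, and $\min\text{(P1)}<\min\text{(P2)}$.*

*Proof:* Join two poles by three internally disjoint paths with $\ell$ edges each, labeled $r=-1,0,1$. Let $\operatorname{Rot}(\alpha)$ be the rotation by $\alpha$ in the first two coordinates, and let $\theta=2\pi/(3\ell)$. On path $r$, let each edge directed away from the first pole carry $\operatorname{Rot}(r\theta)$.

**The gap.** Split the functions on the nodes into those that agree on the three paths and those that sum to zero across them. The eigenvalues of $[a_{ij}/w_i]$ are $\cos(p\pi/\ell)$, with $0\le p\le\ell$ on the first space and $0<p<\ell$ on the second. So $\lambda=2\sin^2(\pi/(2\ell))$. The largest residual is $2\sin(\pi/(3\ell))$, and its ratio to $\sqrt\lambda$ tends to $2\sqrt2/3<1$.

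**Problem (P2).** We use the spin double cover [19]. Each element of $SO(d)$ lifts to a pair of opposite unit vectors in the Clifford algebra, and so defines a line. The angle $\psi(Q,Q')$ between two such lines is a bi-invariant metric on $SO(d)$. If $Q^TQ'$ has rotation angles $\alpha_p\in[0,\pi]$, then $\cos\psi=\prod_p\cos(\alpha_p/2)$. Hence

$$\|Q-Q'\|_F^2=8\sum_p\sin^2(\alpha_p/2)\ge8\sin^2\psi(Q,Q').$$

The three rotations $\operatorname{Rot}(2\pi r/3)$ define equally spaced lines in a plane. Any line in this plane makes angles $\alpha$, $\pi/3-\alpha$ and $\pi/3+\alpha$ with them, for some $\alpha\in[0,\pi/6]$. Projecting a line onto the plane does not increase these angles, and a line orthogonal to the plane makes three right angles. So for every line, two of the three angles sum to at least $2\pi/3$.

For $\ell\ge5$ we have $g(\mathbf I)=16\ell\sin^2(\pi/(3\ell))<4$. Let $\mathbf R\in O(d)^n$ satisfy $g(\mathbf R)\le g(\mathbf I)$. Then $\|G_{ij}-M_{ij}\|_F^2<4$ on each edge, so $\det M_{ij}=1$ and $\psi(G_{ij},M_{ij})<\pi/4$.

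The product of the $M_{ij}$ is the same along all three paths, while the data multiply to $\operatorname{Rot}(2\pi r/3)$. By bi-invariance, there are two paths on which the $2\ell$ numbers $\psi(G_{ij},M_{ij})$ sum to at least $2\pi/3$. Since $\sin^2$ is convex and increasing on $[0,\pi/4]$, we get $g(\mathbf R)\ge16\ell\sin^2(\pi/(3\ell))=g(\mathbf I)$.

**Problem (P1).** For symmetric $S_i$, formula (3) shows that $g(\{e^{tS_i}\})$ is even in $t$, and that its coefficient of $t^2$ is

$$\sum_{(i,j)\in\mathcal E}\Big(\|S_j-S_i\|_F^2-\tfrac12\langle G_{ij},S_i^2-2S_iS_j+S_j^2\rangle\Big). \tag{22}$$

We choose $S_i$ supported on the first two coordinates, equal to $\operatorname{diag}(1,-1)$ at the first pole and to its negative at the second. On path $0$, interpolate linearly. Each ordered edge of this path contributes $4/\ell^2$.

On the paths $r=\pm1$, take reflections such that $S_iS_j$ is the planar rotation by $-r\pi/\ell$ for consecutive nodes. This matches the values at the poles. Each ordered edge of these paths contributes

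$$4\big(1-\cos\tfrac\pi\ell\big)-2\cos\theta+2\cos\big(\theta+\tfrac\pi\ell\big)=-\frac{\pi^2}{3\ell^2}+O(\ell^{-4}).$$

So (22) equals $\frac2\ell\big(4-\frac{2\pi^2}3\big)+O(\ell^{-3})$, which is negative for large $\ell$. ∎

## Conclusions

We compared least squares synchronization over the invertible matrices and over the orthogonal matrices, for reciprocal orthogonal data. When the spectral gap is at least $1/2$, the orthogonality constraint is redundant at every noise level, and a centered polar projection improves every non-orthogonal point. No smaller constant works for stationary points in any dimension $d\ge2$, or for global minimizers in any dimension $d\ge8$. On graphs with a small gap, the residual size that guarantees agreement has order $\sqrt\lambda$.

For global minimizers in dimensions two and three, the threshold lies strictly between $0$ and $1/2$ by Propositions 16 and 18. We have not determined its value, nor the thresholds for $4\le d\le7$, nor the best constant in Proposition 17.
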